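# How many errors can a causal diagram absorb? Exact limits of repair under unmeasured confounding

Claude

*Autonomous unpublished manuscript*

Oates et al. (1) proposed using data to repair a causal diagram drawn by an expert. We determine how far such repair can go in linear models when the expert may have overlooked both arrows and unmeasured confounders. For every diagram, we find the exact number of errors, at unknown locations, under which the effects of an exposure remain generically identified.

Sec. 1 describes the result and earlier work. Sec. 2 fixes notation, and Sec. 3 defines the threshold and a confidence procedure. The main theorems are proved in Sec. 4. Sec. 5 gives a high-dimensional bound and a model-free counterpart, Sec. 6 discusses limitations, and Sec. 7 contains pseudo-code.

## 1. ROBUSTNESS CONSIDERATIONS

The guarantees in (1) require an independence oracle, faithfulness and the absence of unmeasured confounding. Some restriction is unavoidable, because a diagram with every possible edge fits any data and is compatible with any effect. Faithfulness alone does not give uniformly consistent inference (2), its quantitative strengthening is restrictive (3), and weak edges can prevent valid confidence intervals from shrinking (4). We restrict the *number* of errors that the expert has made.

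The answer is simplest when the expert draws a directed acyclic graph (DAG) on the measured variables. Call a variable together with its parents its *family*. For each variable that is not an ancestor of the exposure, count the members of the exposure's family that are absent from its own. Let $\Delta$ be the smallest count. For $k\ge1$ we prove:

- If $k<\Delta$, then at almost every parameter value, any model with at most $k$ errors that reproduces the covariance matrix gives the correct effects. Confidence sets that are valid at *all* parameter values, unfaithful ones included, shrink at rate $n^{-1/2}$ at almost every value.
- If $k\ge\Delta$, identification fails, even when the expert has in fact made only one error.

A matching formula extends this dichotomy to diagrams in which the expert has already declared groups of variables to be confounded.

The closest results are the majority and plurality rules for invalid instruments (5–7), reviewed in (8). There the diagram has a fixed shape, and only the links between instruments and outcome are in doubt. Here the diagram is arbitrary, the errors can be anywhere, and the causal order is only partly known.

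For general diagrams, Pearl (9) measured robustness by counting minimal sets of identifying assumptions, and gave a sufficient graphical test under a known order. Identification criteria (10) and sensitivity analyses (11) require the doubtful edges to be specified. A recent breakdown radius (12) counts wrong orientations within a given Markov equivalence class. We know of no earlier exact threshold for unlocated errors in a general diagram.

Several ideas are borrowed. Pooling the conclusions of all unrejected models follows (13,14). Adding one structural equation to another is the classical way to exhibit non-identifiability (15), and the decomposition into districts is due to Tian (16). The idea that a change in one mechanism reveals causal structure appears in (17). We use such changes only inside proofs: the data come from one observational distribution.

## 2. NOTATION AND CAUSAL DIAGRAMS

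The expert supplies a DAG $G_0=(V,E_0)$ on $p$ measured variables and a partition of $V$ into *blocks*. The expert allows arbitrary unmeasured confounding within a block and asserts that there is none between blocks. In (1), all blocks are singletons. Write $\kappa(T)$ for the number of blocks that meet a set $T$.

The symbols $\mathrm{Pa}$, $\mathrm{An}$ and $\mathrm{De}$ denote parents, ancestors and descendants **in $G_0$**. Each vertex is its own ancestor and descendant. Put $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup\{v\}$ and $\mathrm{Fa}(T)=\bigcup_{v\in T}\mathrm{Fa}(v)$. The exposure is $x$, and we assume $\mathrm{An}(x)\ne V$.

A *diagram* $G$ has arrows, which form no directed cycle, and bidirected edges. Arrows outside $E_0$ are *added*. The *districts* of $G$ are obtained by merging blocks that are joined by bidirected edges. The number of errors that $G$ attributes to the expert is its *size*,

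$$|G|=\#\{\text{added arrows}\}+\#\{\text{blocks}\}-\#\{\text{districts}\}.$$

Thus an overlooked common cause of $m$ measured variables contributes at most $m-1$.

A diagram containing all the arrows in $E_0$ is a *repair*. Requiring the truth to lie within a repair is the assumption, made in (1), that the expert is "directionally informed". Theorem 2(c) removes it.

A model $\theta=(B,\Omega)$ specifies centred variables through

$$X=BX+e,\qquad \mathrm{Cov}(e)=\Omega\succ0 .$$

The set $\Theta(G)$ consists of the models in which $B_{vu}=0$ unless $u\to v$ is in $G$, and $\Omega_{uv}=0$ unless $u=v$ or $u\leftrightarrow v$ is in $G$. Edges may have weight zero. "Almost every" refers to Lebesgue measure on $\Theta(G)$, which is a convex open subset of a vector space. Let $\mathcal M_k$ be the union of $\Theta(G)$ over repairs of size at most $k$.

Write $\mathbf 1_v$ for a coordinate vector, and put

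$$A=I-B,\qquad \Sigma=A^{-1}\Omega A^{-\top},\qquad \tau=A^{-1}\mathbf 1_x .$$

Then $\Sigma$ is the covariance of $X$, and $\tau_y$ is the total effect of $x$ on $y$. Primes mark the corresponding quantities in a rival model $\theta'$. We write $A_v$ for a row, $A_{T,J}$ for a submatrix, and $\|\cdot\|$ for the largest absolute entry.

## 3. TOLERANCE AND VETTING

For $T,J\subseteq V$, form a bipartite graph on disjoint copies of these sets by joining $t\in T$ to each member of $J\cap\mathrm{Fa}(t)$. Let $\nu(T,J)$ be the size of a largest matching.

**Definition.** (Tolerance). For $c\notin\mathrm{An}(x)$ and $T\subseteq V\setminus\mathrm{De}(c)$, put $N=\mathrm{Fa}(T\cup\{x\})\setminus\mathrm{Fa}(c)$. The tolerance of the expert's diagram is

$$\Delta=\min_{c,T}\big\{|N|-\nu(T,N)+\kappa(T\cup\{c\})-1\big\}.$$

This is the cheapest way to hide the exposure's equation inside the equation of another variable $c$. Doing so introduces unwanted terms. Some can be cancelled using the equations in $T$, at the price of merging blocks, and each remaining term needs an added arrow.

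With singleton blocks, $\kappa(T\cup\{c\})-1=|T|\ge\nu(T,N)$. The empty set $T$ is then optimal, and

$$\Delta=\min_{c\notin\mathrm{An}(x)}|\mathrm{Fa}(x)\setminus\mathrm{Fa}(c)|.$$

For example, take $r$ instruments pointing to $x$, an arrow $x\to y$, and one non-singleton block $\{x,y\}$. Then $\Delta=r-1$. The condition $k<\Delta$ leaves two valid instruments, which is the generic form of the plurality rule.

Instruments for the total effect are not necessary. Let $x$ have $2r$ parents and affect $y$ through two mediators. Let half of those parents also point to the first mediator and half to the second, with singleton blocks. Every parent of $x$ violates the exclusion restriction, yet $\Delta=r$.

The procedure, which we call $k$-VET, has two stages:

I. Compute $\Delta$ from the expert's diagram and choose $k<\Delta$.

II. Given a coefficient bound $M$ and the sample covariance $\hat\Sigma$ of $n$ independent observations, report

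$$\mathcal C_n=\{\tau':\ \theta'\in\mathcal M_k,\ \|B'\|\le M,\ \|\Sigma'-\hat\Sigma\|\le\varepsilon_n\}.$$

The radius is chosen so that $\mathbb P(\|\hat\Sigma-\Sigma\|>\varepsilon_n)\le\alpha$. If all fourth moments are at most $M_4$, Chebyshev's inequality permits $\varepsilon_n=p\sqrt{M_4/(\alpha n)}$.

## 4. THEORETICAL PROPERTIES

**Definition.** (Recoverability). The effects are *$k$-recoverable* at $\theta$ if, for each $M$, there is a finite $\Gamma$ such that

$$\|\tau'-\tau\|\le\Gamma\,\|\Sigma'-\Sigma\|\quad\text{for all }\theta'\in\mathcal M_k\text{ with }\|B'\|\le M. \tag{E1}$$

Recoverability of a single effect $\tau_y$ is defined in the same way.

Since $M$ is arbitrary, recoverability implies identification without any coefficient bound. For fixed $M$ the effects $\tau'$ are bounded, so (E1) needs checking only for $\Sigma'$ near $\Sigma$.

We use two classical facts about a bipartite graph. Its largest matching and smallest vertex cover have equal size (König's theorem). A matrix supported on its edges has rank at most this size, with equality for almost all entries (18). In particular, if $B^0$ is supported on $E_0$ and $A^0=I-B^0$, then

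$$\operatorname{rank}A^0_{T,J}=\nu(T,J)\quad\text{for almost every }B^0. \tag{E2}$$

The unit diagonal is no obstacle, since rescaling rows preserves rank.

Let $H$ be a diagram, and fix an order $<$ in which its arrows point forward. Let $C=C(\Sigma)$ be the unique lower triangular matrix with positive diagonal such that $C\Sigma C^\top=I$. It is analytic in $\Sigma$, and its row $v$ depends only on the variables up to $v$. For each vertex $v$ define:

- $D_v$, the members of its district in $H$ that precede it, and $K_v=D_v\cup\{v\}$;
- $P_v$, the tails of the added arrows of $H$ whose heads lie in $K_v$;
- $J_v=V\setminus(\mathrm{Fa}(v)\cup P_v)$ and $Q_v(\Sigma)=C(\Sigma)_{K_v,J_v}$.

**Lemma 1.** (Constraints on a rival). Let $\theta'\in\Theta(H)$.

(i) The row $A'_v$ is a combination of the rows of $C(\Sigma')$ indexed by $K_v$, and

$$\operatorname{rank}Q_v(\Sigma')\le\nu(D_v,J_v). \tag{E3}$$

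(ii) Suppose that, at a model $\theta$, the vector $(C\tau)_{K_v}$ lies in the column space of $Q_v(\Sigma)$. Then $A'_v\tau=O(\|\Sigma'-\Sigma\|)$ as $\Sigma'\to\Sigma$, uniformly over $\|B'\|\le M$.

*Proof:* The Cholesky factor $L$ of $\Omega'$ has no entries between different districts. By uniqueness, $C':=C(\Sigma')=L^{-1}A'$. The rows of $A'$ and of $C'$ indexed by $K_v$ therefore span the same space. On the columns $J_v$, the row $A'_v$ vanishes and each row $A'_u$, $u\in D_v$, is supported on $\mathrm{Fa}(u)$. This proves (i).

For (ii), write $A'_v=\lambda^\top C'_{K_v}$. Then $\lambda^\top Q_v(\Sigma')=0$, and $\lambda^\top\lambda=A'_v\Sigma'A_v'^\top$ is bounded. If $(C\tau)_{K_v}=Q_v(\Sigma)\zeta$, then

$$A'_v\tau=\lambda^\top(C'-C)_{K_v}\tau+\lambda^\top\big(Q_v(\Sigma)-Q_v(\Sigma')\big)\zeta .$$

Both terms have the stated order. ∎

**Lemma 2.** (Varying the exposure's equation). Let $g$ be supported on $\mathrm{Fa}(x)$, with $g_x>-1$ and with $g_v=0$ at every proper descendant of $x$ under $\theta$. Obtain $\theta_g$ from $\theta$ by multiplying the right side of the equation for $X_x$, including its error, by $1+g_x$, and then adding $\sum_{v\ne x}g_vX_v$. Then $\theta_g$ has the same effects $\tau$, and

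$$\Sigma_g=(I+\tau g^\top)\,\Sigma\,(I+\tau g^\top)^\top .$$

If $\tau g^\top$ is lower triangular, then $C(\Sigma_g)=C-C\tau g^\top/(1+g_x)$.

*Proof:* The change adds $g^\top X$ to the exposure and alters no other equation. Hence it preserves $\tau$ and replaces $X$ by $X+\tau g^\top X$. In the triangular case, uniqueness gives $C(\Sigma_g)=C(I+\tau g^\top)^{-1}$. The formula follows because $g^\top\tau=g_x$. ∎

If $G$ is a repair and $\theta\in\Theta(G)$, the condition on descendants holds automatically and $\theta_g\in\Theta(G)$.

**Lemma 3.** (From matchings to tolerance). Let $F=\mathrm{Fa}(x)$, $c\notin\mathrm{An}(x)$, $D\subseteq V\setminus\mathrm{De}(c)$ and $J=V\setminus(\mathrm{Fa}(c)\cup P)$, where $P\subseteq V$. If

$$\nu(D,J)\ge\nu(D,J\setminus F)+|J\cap F|, \tag{E4}$$

then $\Delta\le|P|+\kappa(D\cup\{c\})-1$.

*Proof:* Take a smallest vertex cover of the bipartite graph on $(D,J\setminus F)$. Write its two parts as $D\setminus T$ and $Y$, so that $\mathrm{Fa}(T)\cap(J\setminus F)\subseteq Y$. Adding $J\cap F$ gives a cover for $(D,J)$, and (E4) shows that its size is $\nu(D,J)$.

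A largest matching must therefore use every vertex of this cover, with exactly one on each edge. In particular it matches $Y\cup(J\cap F)$ into $T$. That set contains $N\cap J$, where $N=\mathrm{Fa}(T\cup\{x\})\setminus\mathrm{Fa}(c)$. Hence $|N|-\nu(T,N)\le|N\setminus J|\le|P|$. ∎

**Theorem 1.** (The tolerance is exact). For every expert diagram and every exposure:

(a) If $k<\Delta$, then for every repair $G$, of any size, the effects are $k$-recoverable at almost every $\theta\in\Theta(G)$.

(b) If $k\ge\Delta$, there is a repair $G$ of size at most one such that almost every $\theta\in\Theta(G)$ has a rival $\theta'\in\mathcal M_k$ with $\Sigma'=\Sigma$ and $\tau'\ne\tau$.

*Proof of (a):* There are finitely many repairs, so it suffices to treat rivals in $\Theta(H)$ for one repair $H$ with $|H|\le k$. Fix an order for $H$ and put $F=\mathrm{Fa}(x)$.

The minors of $Q_v(\Sigma)$ are analytic functions on the connected set $\Theta(G)$. If the rank bound (E3) fails for some $v$ at one point of $\Theta(G)$, it fails almost everywhere. At such points no rival has covariance close to $\Sigma$, and (E1) holds. We may therefore assume that

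$$\operatorname{rank}Q_v(\Sigma)\le\nu(D_v,J_v)\quad\text{for all }v\text{ and all }\theta\in\Theta(G). \tag{E5}$$

*Step 1: no descendant of $x$ in $G$ precedes $x$.*

Suppose otherwise. Then $G$ has a directed path from $x$ to some $c<x$ whose interior vertices all follow $x$. Since $G$ is acyclic and contains $E_0$, we have $c\notin\mathrm{An}(x)$.

Consider the following curve in $\Theta(G)$. Set $\Omega=I$ and give generic weights to the expert's arrows within $S=\{v:v\le x\}$. Give weight $\eta$ to the last arrow of the path, weight one to its other arrows, and weight zero to all remaining arrows.

Work on $S$. Let $A^0$ be the equation matrix at $\eta=0$, and put $\phi^\top=\mathbf 1_x^\top(A^0)^{-1}$. The vector $\phi$ is supported on $\mathrm{An}(x)$, so $\phi_c=0$, and $\phi_x=1$. We have

$$\mathrm{Cov}(A^0X)=I+\eta(\mathbf 1_c\phi^\top+\phi\mathbf 1_c^\top)+O(\eta^2).$$

Consequently $C=A^0$ at $\eta=0$, with derivatives

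$$\dot C_c=-\sum_{u<c}\phi_uA^0_u,\qquad \dot C_v=-\phi_vA^0_c\quad(c<v\le x).$$

For $v\in S$ and $\eta=0$, row $v$ of $Q_v$ is zero, while by (E2) the other rows already attain the rank in (E5). Border a largest nonzero minor with row $v$ and any further column. The resulting determinant vanishes for all $\eta$. Differentiating it gives

$$\dot C_{v,J_v}\in\operatorname{rowspace}A^0_{D_v,J_v}. \tag{E6}$$

Let $W=\{v>c:\phi_v\ne0\}$, so that $x\in W\subseteq\mathrm{An}(x)$. We claim that every district of $H$ that meets $W$ contains either $c$ or the head of an added arrow.

If the district of $v\in W$ contained neither, (E6) would express $A^0_c$ as a combination of other rows of $A^0$ plus a row supported on $\mathrm{Fa}(v)$. Multiply this identity by $(A^0)^{-1}\mathbf 1_c$. That vector is supported on $\mathrm{De}(c)$, which is disjoint from $\mathrm{Fa}(v)\subseteq\mathrm{An}(x)$. We would obtain $1=0$, so the claim holds.

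Now put $D=D_c\cup W$ and $J=J_c$, and note that $D\cap\mathrm{De}(c)=\emptyset$. Since $\sum_u\phi_uA^0_u=\mathbf 1_x^\top$,

$$\dot C_c=(A^0_x-\mathbf 1_x^\top)+\sum_{u\in W\setminus\{x\}}\phi_uA^0_u .$$

By (E6), the row of exposure coefficients $\mathbf 1_x^\top-A^0_x$, restricted to $J$, lies in the row space of $A^0_{D\setminus\{x\},J}$. This space does not depend on those coefficients, and the inclusion holds for almost all their values. The space therefore contains $\mathbf 1_z^\top$ for every $z\in\mathrm{Pa}(x)\cap J$.

After restoring row $x$, the row space of $A^0_{D,J}$ contains $\mathbf 1_z^\top$ for every $z\in F\cap J$. By (E2), this gives (E4). Lemma 3 yields

$$\Delta\le|P_c|+\kappa(D\cup\{c\})-1 .$$

A district consisting of $m$ blocks contributes to $|H|$ the amount $m-1$ plus the number of added arrows with heads in it. The district of $c$ thus pays for $|P_c|$ and for all but one of its own blocks. By the claim, every other district meeting $D$ pays for all its blocks. Hence $\Delta\le|H|\le k$, a contradiction.

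*Step 2: at almost every $\theta$, the hypothesis of Lemma 1(ii) holds for every $c>x$.*

By Step 1, $\tau$ vanishes before $x$. Thus $\tau g^\top$ is lower triangular for every $g$ supported on $F$. Fix $c>x$, so that $c\notin\mathrm{An}(x)$. Take $\theta$ at which every submatrix of $Q=Q_c(\Sigma)$ has its largest rank over $\Theta(G)$. Almost every $\theta$ qualifies.

Suppose that $w=(C\tau)_{K_c}$ is outside the column space of $Q$. For $z\in F\cap J_c$, Lemma 2 with $g=\mathbf 1_z$ adds a nonzero multiple of $w$ to column $z$ and changes no other column. If column $z$ were in the span of the others, this would increase the rank, contrary to maximality. So none of these columns lies in the span of the remaining columns, and

$$\operatorname{rank}Q=|F\cap J_c|+\operatorname{rank}C_{K_c,J_c\setminus F}\ \ge\ |F\cap J_c|+\nu(D_c,J_c\setminus F).$$

The inequality follows from maximality and (E2), because $\Theta(G)$ contains the models $(B^0,I)$, at which $C=A^0$. Together with (E5) this gives (E4). Lemma 3 then yields $\Delta\le|P_c|+\kappa(K_c)-1\le k$, again a contradiction.

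*Step 3: conclusion.*

The difference $\xi=\tau-\tau'$ vanishes up to and including $x$. For $c>x$, Lemma 1(ii) gives $A'_c\xi=A'_c\tau=O(\|\Sigma'-\Sigma\|)$. Since $A'$ is bounded and unit lower triangular, forward substitution proves (E1).

*Proof of (b):* Take $c$ and $T$ attaining $\Delta$, and a largest matching between $T$ and $N$. Deleting unmatched members of $T$ cannot increase the objective. We may therefore assume that $T$ is perfectly matched to a set $Y\subseteq N$. By (E2), $A_{T,Y}$ is invertible at almost every parameter of the models below.

Let $H$ add to $G_0$ the arrows from $N\setminus Y$ to $c$ and the bidirected edges between $T$ and $c$. No member of $N$ is a descendant of $c$, so $H$ is a repair, and its size is $\Delta$. We construct a vector $t$, supported on $T\cup\{x\}$ and with $t_x\ne0$, such that $A_c+t^\top A$ vanishes on $Y$.

If $x\notin T$, let $G$ consist of $G_0$ and the single bidirected edge $x\leftrightarrow c$. Put $t_x=-\Omega_{xc}/\Omega_{xx}$ and solve for $t_T$. This choice makes $e_c+t^\top e$ uncorrelated with $e_x$.

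If $x\in T$, let $j$ be its partner in the matching. Let $G$ consist of $G_0$ and the arrow $j\to c$, with no bidirected edges. Solve for $t_T$. By Cramer's rule,

$$t_x=\pm B_{cj}\,\frac{\det A_{T\setminus\{x\},\,Y\setminus\{j\}}}{\det A_{T,Y}},$$

which is nonzero almost everywhere by (E2).

In either case, replace row $c$ by $A_c+t^\top A$ and its error by $e_c+t^\top e$. The new equations describe the same random vector, and the new model belongs to $\Theta(H)$. Its effects are

$$\tau'=\tau-t_xA^{-1}\mathbf 1_c, \tag{E7}$$

so $\tau'_c\ne\tau_c$. ∎

Part (a) places no bound on the size of the true repair. If the expert has made more than $k$ errors, then almost everywhere either no model in $\mathcal M_k$ fits, or every one that fits still gives the right effects.

**Corollary 1.** (Confidence sets). For every $n$ and every $\theta\in\mathcal M_k$ satisfying the bounds of Sec. 3, the set $\mathcal C_n$ contains $\tau$ with probability at least $1-\alpha$. Wherever the effects are $k$-recoverable, all points of $\mathcal C_n$ are within $O_{\mathbb P}(n^{-1/2})$ of $\tau$.

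If $k\ge\max(1,\Delta)$ and $\alpha<1/2$, no confidence set with this coverage shrinks to a point at a Gaussian model from Theorem 1(b), provided the bounds admit that model and its rival.

*Proof:* Coverage follows from the choice of $\varepsilon_n$. By (E1), every point of $\mathcal C_n$ is within $\Gamma(\varepsilon_n+\|\hat\Sigma-\Sigma\|)$ of $\tau$. In the last statement the two models generate identical data, so a valid set contains both effect vectors with probability at least $1-2\alpha$. ∎

The null set in Theorem 1(a) may include models in which an expert's arrow has weight zero. For singleton blocks we can say much more: only the exposure's equation needs to be generic, and we can count the coincidences required for failure.

Fix an outcome $y\notin\mathrm{An}(x)$. For $F\subseteq\mathrm{Fa}(x)$, put

$$\Delta_y(F)=\min_c\big\{|F\setminus\mathrm{Fa}(c)|+\mathbb I[c\notin\mathrm{An}(y)]\big\}, \tag{E8}$$

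where $c$ ranges over vertices that are neither ancestors of $x$ nor proper descendants of $y$. Write $\Delta_y=\Delta_y(\mathrm{Fa}(x))$. Parents whose arrows into $x$ may be spurious can be left out of $F$.

To allow reversed arrows, define $\mathcal M_k^*$ as the union of $\Theta(H)$ over diagrams $H$ with the following property. In some order for $H$, the size $|H|$ plus the number of expert's arrows pointing backward is at most $k$.

**Theorem 2.** (Errors and coincidences). Suppose that all blocks are singletons.

(a) Let $\theta$ be any model in any repair, and let $F\subseteq\mathrm{Fa}(x)$. Among vectors $g$ supported on $F$ with $g_x>-1$, those for which $\tau_y$ is not $k$-recoverable at $\theta_g$ form a semialgebraic set of codimension at least $\Delta_y(F)-k$.

(b) There is a repair of size at most two in which, for $k\ge\Delta_y$, almost every model has a rival in $\mathcal M_k$ with the same covariance and a different $\tau_y$. For $F=\mathrm{Fa}(x)$ and $2\le k\le\Delta_y$, the codimension in (a) is attained in this repair.

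(c) Let $\theta$ be any acyclic model, and let $F\subseteq\mathrm{Fa}(x)$ be such that $\mathrm{Fa}(F)\setminus\{x\}$ contains no descendant of $x$ under $\theta$. Then (a) holds for rivals in $\mathcal M_k^*$, with the minimum in (E8) taken over all $c\ne x$.

We use the following facts about semialgebraic sets (19):

- Sets defined by quantified polynomial conditions are semialgebraic, and witnesses to such conditions can be chosen semialgebraically.
- A semialgebraic function is continuously differentiable on some submanifold of its domain that has the dimension of the domain.
- Semialgebraic maps do not increase dimension. The dimension of a set is at most that of its image plus that of its largest fibre.

*Proof of (a) and (c):* Failure of recoverability is a quantified polynomial condition, so only the dimension is at issue. In both parts, $\tau$ does not depend on $g$ and vanishes on $\mathrm{Fa}(F)\setminus\{x\}$.

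Fix a rival diagram $H$ and its order. Let $\mathrm{err}(v)$ be the number of added arrows into $v$, plus one if $D_v\ne\emptyset$. These numbers sum to $|H|$, and

$$|D_c|+|P_c|\le\sum_{v\in K_c}\mathrm{err}(v).$$

Call $v$ *clean* if $\mathrm{err}(v)=0$. Let $\mathcal G$ be the set of $g$ for which $C(\Sigma_g)_v$ is supported on $\mathrm{Fa}(v)$ at every clean $v$. By Lemma 1(i) and continuity, rivals in $\Theta(H)$ can approach $\Sigma_g$ only if $g\in\mathcal G$. Let $\mathcal G_c\subseteq\mathcal G$ be the set on which the hypothesis of Lemma 1(ii) fails at $c$.

Let $a$ be the first vertex with $\tau_a\ne0$. Let $Z$ consist of those $v\in F$ such that either $v>x$, or $a<v\le x$ and $v$ is not clean.

*Step 1: a dimension bound.* We show that

$$\dim\mathcal G_c\le|F\cap\mathrm{Fa}(c)|+|Z|+|P_c|+|D_c|. \tag{E9}$$

On $\mathcal G_c$ there is a row $f=\lambda^\top C_{K_c}$ that vanishes on $J_c$ and has $f\tau\ne0$. Pass to a submanifold of full dimension on which $\lambda$ is differentiable and one fixed coordinate of $\lambda$ equals one. At a point of this manifold, a tangent vector $\dot g$ gives

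$$\dot\Sigma=\tau h^\top\Sigma+\Sigma h\tau^\top,\qquad h^\top=\dot g^\top(I+\tau g^\top)^{-1}.$$

The map $\dot g\mapsto h$ is injective, and $h$ is supported on $F$. Impose the linear conditions $\dot\lambda=0$ and $h_v=0$ for $v\in Z\cup P_c$. There are at most $|D_c|+|Z|+|P_c|$ of these. To prove (E9), it suffices to show that they force $h$ to be supported on $\mathrm{Fa}(c)$.

Let $v$ be the last vertex with $h_v\ne0$, and suppose that $v>a$. Since $v\notin Z$, it is clean and $v\le x$. Put $S=\{u:u<v\}$, $\rho=C_v/C_{vv}$ and $\sigma^2=\rho\Sigma\rho^\top>0$. Throughout the manifold, $\rho$ is supported on $\mathrm{Fa}(v)$ and $\rho\Sigma_{V,S}=0$. Differentiating the last identity gives

$$\mu\,\Sigma_{V,S}=-h_v\sigma^2\tau_S^\top,\qquad\text{where }\mu=\dot\rho+(\rho\tau)(h^\top-h_v\rho).$$

The row $\mu$ is supported on $S\cap\mathrm{Fa}(F)$, where $\tau$ vanishes. Therefore

$$0=\mu\tau=-h_v\sigma^2\,\tau_S^\top\Sigma_{S,S}^{-1}\tau_S .$$

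This is impossible because $a\in S$.

So $h$ vanishes after $a$, and $\tau h^\top$ is lower triangular. Lemma 2 gives $\dot C=-C\tau h^\top$, whence $\dot f=-(f\tau)h^\top$. Since $f$ vanishes on $J_c$ throughout the manifold, so does $h$. It also vanishes on $P_c$, which proves (E9).

*Step 2: counting the errors.* Suppose that (E1) fails for $\tau_y$ at $\theta_g$, with rivals in $\Theta(H)$. Write $\xi=\tau-\tau'$. There are rivals with bounded coefficients, and positive numbers $\epsilon_i\ge\|\Sigma_i'-\Sigma_g\|$, along which $|\xi_y|/\epsilon_i\to\infty$. Then $\epsilon_i\to0$, so $g\in\mathcal G$.

Pass to a subsequence on which each coordinate of $\xi$ either is $O(\epsilon_i)$ or is *large*, meaning that its absolute value divided by $\epsilon_i$ tends to infinity. The exposure is never large. If $c$ is large and none of its parents in $H$ is large, then $A'_c\tau=A'_c\xi$ is large. Lemma 1(ii) then implies $g\in\mathcal G_c$.

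Let $c_0$ be the first large vertex, and let $c_1$ be the first large vertex in $\mathrm{An}(y)$. Charge each $v\in Z$ with $v>x$ to the backward arrow $v\to x$, and each other $v\in Z$ to $\mathrm{err}(v)$.

Vertices of the second kind exist only if $a<x$. In that case $c_0=a$, because $\xi=\tau$ before $x$, so they all follow $c_0$. They also have $\xi_v=0$, so none equals $c_1$. There are three cases:

1. If $c_1=c_0$, take $c=c_0$. Then $|Z|+|D_c|+|P_c|\le k$.
2. If $c_1\ne c_0$ and $c_1$ is clean, take $c=c_1$. Its parents in $H$ are earlier members of $\mathrm{An}(y)$, so none is large. Here $D_c=P_c=\emptyset$ and $|Z|\le k$.
3. Otherwise take $c=c_0$. The error at $c_1$ has not been charged, so $|Z|+|D_c|+|P_c|\le k-1$.

In every case $g\in\mathcal G_c$, and by (E9) this set has codimension at least

$$|F\setminus\mathrm{Fa}(c)|+\mathbb I[c\notin\mathrm{An}(y)]-k .$$

A finite union over diagrams, orders and vertices proves (c). In (a), $\xi$ vanishes on $\mathrm{An}(x)$, and $c\le y$ in an order that respects $G_0$. Thus $c$ lies in the range specified in (E8).

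*Proof of (b):* Let $c$ attain $\Delta_y$. Add $x\leftrightarrow c$ to $G_0$, and also add $c\to y$ if $c\notin\mathrm{An}(y)$. Use the rival from Theorem 1(b) with $T=\emptyset$.

This rival has no bidirected edges. It needs the arrows from $\mathrm{Fa}(x)\setminus\mathrm{Fa}(c)$ to $c$, together with $c\to y$ if that was added. These arrows create no cycle, by the restrictions on $c$ and $y$, so its size is $\Delta_y$. By (E7) it changes $\tau_y$ whenever $\Omega_{xc}(A^{-1})_{yc}\ne0$. This condition holds almost everywhere and is unaffected by $g$.

If $2\le k\le\Delta_y$, choose $\Delta_y-k$ members of $\mathrm{Pa}(x)\setminus\mathrm{Fa}(c)$. Their coefficients in the exposure's equation vanish on an affine set of $g$ of codimension $\Delta_y-k$. On that set the rival needs only $k$ added arrows. ∎

**Corollary 2.** (Adversarial weights). Suppose that blocks are singletons and $j+k<\Delta_y$. Choose any repair and any $j$ of its parameters. For almost all values of the other parameters, $\tau_y$ is $k$-recoverable at *every* admissible value of the chosen ones.

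*Proof:* Each model is uniquely of the form $\theta_g$, where $\theta$ has $\Omega_{xx}=1$ and $B_{x,\mathrm{Pa}(x)}=0$. Applying Theorem 2(a) to each fibre shows that the exceptional set in the full parameter space has codimension greater than $j$. Its projection along $j$ coordinates has measure zero. ∎

Taking $j=0$ and using Theorem 2(b) shows that, for $k\ge2$, the exact condition for a single outcome is $k<\Delta_y$. Taking $j=k$ gives a majority rule for arbitrary DAGs: $k$ overlooked edges with adversarial weights are tolerated when $2k<\Delta_y$.

## 5. ADDITIONAL RESULTS

The constant in (E1) can be large near the exceptional set. When $k$ is a sufficiently small fraction of the tolerance, it admits an explicit bound that remains useful when $p$ exceeds $n$. Blocks are singletons throughout this section.

Let $q\ge1$ bound the in-degree of $G_0$, and put $r=\min_{c\notin\mathrm{An}(x)}|\mathrm{Pa}(x)\setminus\mathrm{Fa}(c)|$, so that $r\ge\Delta-1$. Write $|B|$ for the entrywise absolute value. Let $\mathcal M_k(M)\subseteq\mathcal M_k$ consist of the models in which the row sums of $(I-|B|)^{-1}$ and the column sums of $I+|B|$ are at most $M$, and the eigenvalues of $\Omega$ lie in $[1/M,M]$.

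**Proposition 1.** (High dimensions). Suppose that $m=r-5k-1\ge1$. Let the coefficients $b_z=B_{xz}$, $z\in\mathrm{Pa}(x)$, be independent with densities at most $1/\beta$, and fix all other parameters arbitrarily. With probability at least $1-\delta$, if $\theta\in\mathcal M_k(M)$ then every $\theta'\in\mathcal M_k(M)$ satisfies

$$\|\tau'-\tau\|\le\frac{(16k+8)M^8\sqrt q}{\beta}\left(\frac{p^{5k+1}}{\delta}\right)^{1/m}\|\Sigma'-\Sigma\|.$$

*Proof:* Put $\epsilon=\|\Sigma'-\Sigma\|$ and $R=A'A^{-1}$. The assumptions give $\|\Sigma\|\le M^3$ and $\lambda_{\min}(\Sigma)\ge M^{-3}$. Let $U$ contain the vertices that, in either model, receive an added arrow or lie in a non-singleton district. Then $|U|\le4k$.

For $v\notin U$, the row $d=A'_v-A_v$ is supported on $\mathrm{Pa}(v)$. In each model the error at $v$ is uncorrelated with these parents. Hence

$$d\Sigma d^\top=A'_v(\Sigma-\Sigma')d^\top\le M\epsilon\sqrt q\,\|d\|_2,$$

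and so $(d\Sigma d^\top)^{1/2}\le M^{5/2}\sqrt q\,\epsilon$. For $c\ne v$,

$$R_{cv}\Omega_{vv}=A'_c\Sigma A_v^\top=A'_c(\Sigma-\Sigma')A_v'^\top-A'_c\Sigma d^\top .$$

The Cauchy–Schwarz inequality now gives $|R_{cv}|\le2M^6\sqrt q\,\epsilon$.

Fix $c\notin\mathrm{An}(x)$. Obtain $J$ from $\mathrm{Pa}(x)\setminus\mathrm{Fa}(c)$ by deleting the tails of the rival's added arrows into $c$, and put $W=(U\cup\{c\})\setminus\{x\}$. Since $(RA)_{c,J}=0$, the bound on column sums gives

$$|R_{cx}|\cdot\operatorname{dist}_\infty\big(b_J,\operatorname{rowspace}A_{W,J}\big)\le2M^7\sqrt q\,\epsilon. \tag{E10}$$

There are at most $p^{5k+1}$ possible triples $(c,W,J)$. Each row space has dimension $s\le4k+1$ and does not depend on $b$. In a basis matrix for it, choose $s$ columns whose minor has the largest absolute value. By Cramer's rule, each other coordinate of a vector in the space is a combination of the chosen coordinates with fixed coefficients in $[-1,1]$.

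If $b_J$ is within $\gamma$ of the space, at least $m$ further coordinates of $b_J$ must each lie in an interval of length $2(s+1)\gamma$ determined by the chosen coordinates. This has probability at most $((8k+4)\gamma/\beta)^m$. By a union bound, with probability at least $1-\delta$ every distance in (E10) exceeds

$$\gamma=\frac{\beta}{8k+4}\left(\frac{\delta}{p^{5k+1}}\right)^{1/m}.$$

Finally, $\xi=\tau-\tau'$ vanishes on $\mathrm{An}(x)$. On the complement $O$ it satisfies $A'_{O,O}\xi_O=R_{O,x}$. The absolute row sums of $(A'_{O,O})^{-1}$ are at most $M$, which completes the proof. ∎

For Gaussian data with $n\ge\log(p/\alpha)$, Bernstein's inequality permits $\varepsilon_n=O(M^3\sqrt{\log(p/\alpha)/n})$. Suppose that $m\ge(5k+1)\log p+\log(1/\delta)$. On the event in Proposition 1, $k$-VET restricted to $\mathcal M_k(M)$ then has diameter

$$O\Big(kM^{11}\beta^{-1}\sqrt{q\log(p/\alpha)/n}\Big)$$

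with probability at least $1-\alpha$. The overlooked edges may be arbitrarily weak.

A similar threshold exists without linearity, in the causally sufficient setting of (1). Put

$$\Delta_{\rm np}=1+\min_{c\notin\mathrm{An}(x)\cup\mathrm{De}(x)}|\mathrm{Pa}(x)\,\triangle\,\mathrm{Pa}(c)|,$$

where $\triangle$ is symmetric difference and an empty minimum is infinite.

**Proposition 2.** (Model-free repair). Let $G,H\supseteq G_0$ be DAGs. Let a positive discrete distribution be Markov and faithful to $G$, and Markov to $H$. If the two DAGs give different distributions under intervention on $x$, then $|H|\ge\Delta_{\rm np}$. This bound is attained whenever it is finite.

*Proof:* Fix an order for $H$. Suppose first that all parents of $x$ in $G$ precede $x$ and none of its descendants in $G$ does. Then its conditional distribution given its parents in either DAG equals that given all its predecessors. The two truncated factorisations therefore agree.

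Otherwise $G$ has a directed path from $u$ to $v$, where $x\in\{u,v\}$, $v<u$, and all interior vertices follow $u$. Neither endpoint is an ancestor of the other in $G_0$.

Two vertices that are non-adjacent in $H$ are independent given the other predecessors of the later one. Under this conditioning, the following paths of $G$ are open:

- $u\to\cdots\to v$;
- $w\to u\to\cdots\to v$, for $w\in\mathrm{Pa}(u)\setminus\mathrm{Pa}(v)$;
- $u\to\cdots\to v\leftarrow w$, for $w\in\mathrm{Pa}(v)\setminus\mathrm{Pa}(u)$.

By faithfulness, $H$ joins the endpoints of each path. These pairs are distinct and none is joined in $G_0$, which proves the bound.

For equality, take a minimising $c$ and let $G$ add $x\to c$ to $G_0$. Let $H$ instead add $c\to x$ and give each of the two variables the other's parents in $G_0$. This is arc reversal (20), which preserves the Markov property. By faithfulness it changes the conditional factor for $x$, and hence the interventional distribution. ∎

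## 6. DISCUSSION

The tolerance can be calculated before any data are collected, so it can inform study design. For singleton blocks, Theorem 2 shows where protection comes from: measured direct causes of the exposure that are absent from the equations of the other variables outside its ancestry. One mediator that shares all the exposure's parents removes that protection, however many other testable implications the diagram has. Diagrams with few direct causes of the exposure have little tolerance, and Theorem 1(b) shows that no method based on covariances can improve on it.

Our results concern effects. They do not identify the diagram itself, since repairs that disagree about its edges can agree about $\tau$.

The results on unmeasured confounding use linearity, and the impossibility statements include Gaussian models. Assumptions that exclude Gaussian errors may permit more. For reversed arrows, Theorem 2(c) is shown to be sharp only when its minimum agrees with that in (E8).

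An omitted variable is charged according to how many blocks it connects. The exact threshold when every omitted variable counts as a single error is not determined here. Finally, $k$-VET enumerates $p^{O(k)}$ repairs and solves a polynomial optimisation problem for each. We make no claim that it is computationally efficient.

## 7. $k$-VET ALGORITHM

**Stage I: Checking the tolerance**

```
for each c outside An(x) do
    for each set P, and each collection of m blocks that includes
            the block of c, with |P| + m − 1 ≤ k do
        D ← members of these blocks outside De(c)
        J ← V \ (Fa(c) ∪ P)
        if ν(D, J) = ν(D, J \ Fa(x)) + |J ∩ Fa(x)| then
            report "k is not below the tolerance"
        end
    end
end
```

**Stage II: Pooling the repairs**

```
C ← empty set
for each repair H of size at most k do
    add to C the effects of every θ′ in Θ(H) with
        ‖B′‖ ≤ M and ‖Σ′ − sample covariance‖ ≤ ε_n
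end
return C
```

Stage I issues its report exactly when $k\ge\Delta$. One direction is Lemma 3. For the other, take $c$, $T$ and $Y$ from the proof of Theorem 1(b), with $P=N\setminus Y$ and the blocks that meet $T\cup\{c\}$. The rows of $A^0_{T,J}$ generically span the coordinate vectors on $Y\supseteq J\cap\mathrm{Fa}(x)$. Since $D\supseteq T$, the equality follows from (E2). The coverage of Stage II holds whether or not the report is issued.
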